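# Spare Cross-Sectional Averages Absorb Selection on Shocks in Fixed-$T$ Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what the C²ED² estimator of Brown, Butts and Westerlund (2023) estimates when units select into treatment on their idiosyncratic shocks, as in Ashenfelter's dip. It often still estimates the treatment effect, even when imputation with the true factors does not. Selection acts as an extra factor on which the never-treated units necessarily load, and a spare cross-sectional average absorbs it. With $m$ covariates, $r$ factors and selection of rank $s$ that is visible before treatment, the effects are generically identified if and only if $r+s\le m+1$. Arbitrary selection on the whole path of outcome shocks has $s\le1$. The estimator converges to the sharp identified set. Under point identification it attains the minimax rate without knowledge of $r$, $s$ or the strength of selection, and so does a uniformly valid confidence interval. Under staggered adoption, the calendar-time average is the only identified combination of cohort effects.

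**Keywords:** Difference-in-differences; common correlated effects; selection on unobservables; fixed-$T$.

## 1 Introduction

Units often enter treatment because of something that has just happened to them. Workers enrol in training after a drop in earnings (Ashenfelter, 1978; Ashenfelter and Card, 1985), and tariffs may be cut in industries that are having a good year. Interactive effects do not appear to help, because the shocks in question are idiosyncratic. Accordingly, fixed-$T$ factor methods assume that treatment is unrelated to the idiosyncratic errors (see Callaway and Karami, 2023; Imbens, Kallus and Mao, 2021; Lei and Ross, 2023). So do Brown, Butts and Westerlund (2023), henceforth BBW, whose C²ED² estimator builds on the common correlated effects (CCE) approach of Pesaran (2006).

What is known about dropping this assumption is not encouraging. Ghanem, Sant'Anna and Wüthrich (2026) show that parallel trends survives unrestricted selection only if untreated outcomes have no idiosyncratic time variation. Arkhangelsky and Hirshberg (2023) allow selection on permanent heterogeneity and past outcomes, but need many pre-treatment periods. Marx, Tamer and Tang (2024) combine sequential exogeneity with a dynamic outcome model; see also Zhang (2026) on dynamic selection.

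In this paper, we show that C²ED² already contains a remedy. If shocks average to zero in the population, a dip among the treated is mirrored by a bump among the never-treated. The never-treated averages that BBW use as factor proxies therefore also trace out the path of selection. If there are more averages than factors, the estimator removes that path along with the factors. Surplus averages are usually regarded as a nuisance (see Juodis, 2022), but here they deliver identification. The number of periods is fixed, serial dependence is unrestricted, selection may depend on future shocks, and treatment may affect every covariate.

The argument has two antecedents. Heckman and Robb (1985) observed that population means are free of selection, so that a before-after comparison of them identifies the average treatment effect on the treated (ATT) if the trend has a known form. Freyaldenhoven, Hansen and Shapiro (2019) learn a confounding trend from covariates that treatment does not affect. We need neither a known trend nor an unaffected covariate, and we need not know which variables the units select on.

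With one treated cohort and a fixed data generating process (DGP), consistency follows from the usual CCE argument once selection is recognized as a factor. We go further in four directions.

1. We derive the sharp identified set and show that C²ED² converges to it. This covers staggered adoption, where the CCE rank condition can fail for every individual cohort.
2. We characterize the information on which units may select at the cost of a single average.
3. We find the minimax rate and show that C²ED² attains it without tuning. Under selection of fixed strength, uniformly consistent estimation is possible exactly when the number of treated units grows faster than $\sqrt N$.
4. We give a uniformly valid confidence interval whose length adapts to this rate.

Section 2 sets out the model and Section 3 the estimator. Section 4 contains the main results, Section 5 a numerical illustration and Section 6 the conclusion. Proofs are in the appendix.

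## 2 The model

Unit $i=1,\dots,N$ enters an absorbing treatment in period $g_i$, with $g_i=\infty$ if it never does. Nobody is treated in periods $1,\dots,T_0$, and potential outcomes coincide until treatment starts. As in BBW, the untreated outcome and the $m$ untreated covariates in period $p$ are

$$y_{i,p}(\infty)=\beta_i'x_{i,p}(\infty)+\alpha_i'f_p+\varepsilon_{i,p},\qquad x_{i,p}(\infty)=\lambda_i'f_p+v_{i,p},$$

where $f_p$ holds $r$ non-random unknown factors, including any deterministic terms. Let $k=m+1$ and $z_{i,p}=[y_{i,p},x_{i,p}']'$. Then $z_{i,p}(\infty)=\Lambda_i'f_p+e_{i,p}$, with $\Lambda_i=[\alpha_i+\lambda_i\beta_i,\lambda_i]$ and $e_{i,p}=[\varepsilon_{i,p}+\beta_i'v_{i,p},v_{i,p}']'$.

Fix a period $t>T_0$ and stack periods $1,\dots,T_0,t$ as rows. The subscript "pre" selects the first $T_0$ rows, and $\iota$ is the last unit vector of $\mathbb R^{T_0+1}$. Put $d_i=1(g_i<\infty)$ and $d_{i,t}=1(g_i\le t)$, with means $\pi$ and $\pi_t$. The observed $(T_0+1)\times k$ data matrix is

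$$Z_i=F\Lambda_i+e_i+d_{i,t}\,\iota\,\theta_i',\qquad \theta_i=z_{i,t}(g_i)-z_{i,t}(\infty).\tag{1}$$

The unit-level effects $\theta_i$ are unrestricted. The target is

$$\theta=[\Delta,\tau']'=\mathbb E(\theta_i\mid d_{i,t}=1),$$

where $\Delta$ is the total ATT in period $t$ and $\tau$ is the ATT on the covariates. Cohort effects are $\theta_{g,t}=\mathbb E(\theta_i\mid g_i=g)$.

We keep BBW's condition $\mathbb E e_i=0$ but drop the independence between $g_i$ and $e_i$. Define the *selection matrix* $S=\mathbb E(e_i\mid d_i=1)$ and let $\kappa=\pi/(1-\pi)$. Since $\mathbb Ee_i=0$, we have $\mathbb E(e_i\mid d_i=0)=-\kappa S$. Let $\bar\Lambda$, $\bar\Lambda_0$ and $\bar\Lambda_1$ be the mean loadings of all, never-treated and ever-treated units. Then

$$H:=\mathbb E(Z_i\mid d_i=0)=F\bar\Lambda_0-\kappa S,\qquad \mu:=\mathbb EZ_i=F\bar\Lambda+\pi_t\,\iota\,\theta'.\tag{2}$$

Thus $H$ contains selection but no treatment effect, while $\mu$ contains the treatment effect but no selection.

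Write $A^+$ for the Moore–Penrose inverse of $A$, $M_A=I-AA^+$, $\operatorname{col}A$ for its column space and $\|A\|$ for its Frobenius norm. The *rank of selection* is

$$s=\operatorname{rank}(M_FS)=\operatorname{rank}[F,S]-r.$$

It can be small even when the selection rule is complicated. Following Ghanem et al. (2026), we classify rules by the information $\omega_i$ that they use. A rule is *based on* $\omega_i$ if $\mathbb P(d_i=1\mid\omega_i,e_i)=\phi(\omega_i)$ for some $\phi$ with $0<\mathbb E\phi(\omega_i)<1$.

**Proposition 1.** *Fix $F$ and the law of $(\omega_i,e_i)$, with $\mathbb Ee_i=0$. Let $U_i=M_F\,\mathbb E(e_i\mid\omega_i)$, and let $\mathcal L$ be the linear span of the support of $U_i$. The largest $s$ among rules based on $\omega_i$ equals the largest rank of a matrix in $\mathcal L$. In particular, $s\le1$ for all such rules if and only if one of the following holds almost surely for some random vector $\psi_i$:*

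*(i) $U_i=\psi_i\gamma'$ for a non-random $\gamma\in\mathbb R^k$;*

*(ii) $U_i=h\psi_i'$ for a non-random $h\in\mathbb R^{T_0+1}$.*

In words, units may know the whole path of one variable, or all variables along one time profile. Here are three examples.

- **Outcome shocks.** Suppose that $\mathbb E(v_{i,p}\mid\omega_i)=0$ for all $p$. Then (i) holds with $\gamma=[1,0']'$. Selection may be any function of the loadings, the gains from treatment, and past and future $\varepsilon_{i,p}$.
- **Observed outcomes.** Suppose that $e_i$ is Gaussian and independent of $\Lambda_i$, with $\operatorname{cov}(e_{i,p},e_{i,p'})=\Omega_{p,p'}\Sigma$. Let $\omega_i$ consist of $\Lambda_i$ and the path of $y_{i,p}(\infty)$. Then (i) holds with $\gamma$ equal to the first column of $\Sigma$, so the covariates may be selected too.
- **Current conditions.** Suppose that the errors are serially independent and independent of $\Lambda_i$, and let $\omega_i=(\Lambda_i,z_{i,T_0})$. Then (ii) holds.

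## 3 The C²ED² estimator

### 3.1 The total ATT

Let $N_0$, $N_1$ and $N_t$ count the units with $d_i=0$, $d_i=1$ and $d_{i,t}=1$, respectively. BBW proxy the factors by

$$\widehat H=\frac1{N_0}\sum_{i:d_i=0}Z_i,$$

whose last row we denote by $\widehat f_t'$. They estimate loadings from the pre-treatment periods, impute the covariates, and then impute the outcome. Let

$$\widehat w=\widehat H_{\rm pre}(\widehat H_{\rm pre}'\widehat H_{\rm pre})^{-1}\widehat f_t .$$

Their imputed covariates are $x_{i,\rm pre}'\widehat w$. Their imputed outcome is

$$\widehat\beta'x_{i,\rm pre}'\widehat w+(y_{i,\rm pre}-x_{i,\rm pre}\widehat\beta)'\widehat w=y_{i,\rm pre}'\widehat w,$$

so the slope estimator $\widehat\beta$ cancels.

Call a vector of the form $c=[-w',1]'$ a *contrast*, and let $\widehat c=[-\widehat w',1]'$. BBW's unit-level estimates are $Z_i'\widehat c$, and by construction $\widehat H'\widehat c=0$. We study

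$$\widehat\theta=[\widehat\Delta,\widehat\tau']'=\widehat\theta(\widehat c),\qquad\text{where}\qquad \widehat\theta(c)=\frac1{N_t}\sum_{i:d_i=1}Z_i'c .\tag{3}$$

With one treated cohort, this is exactly C²ED². With several, it is the size-weighted average of BBW's cohort estimates with one modification: the placebo estimates of cohorts that are treated after $t$ are *added* to the numerator. They offset the selection biases of the other cohorts. Indeed, because $\widehat H'\widehat c=0$,

$$\widehat\theta=\frac1{N_t}\sum_{i=1}^NZ_i'\widehat c.\tag{4}$$

Hence C²ED² is a full-population before-after comparison of the Heckman–Robb type, with estimated time weights.

### 3.2 The direct and indirect ATTs

Let $\beta=\mathbb E\beta_i$. As in BBW, the indirect ATT is $\tau'\beta$ and the direct ATT is $\eta=\Delta-\tau'\beta$. This interpretation applies if the slopes are common, or independent of $(g_i,\theta_i)$. The estimators are $\widehat\tau'\widehat\beta$ and $\widehat\eta=\widehat\Delta-\widehat\tau'\widehat\beta$, where

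$$\widehat\beta=\Big(\sum_{i=1}^Nx_{i,\rm pre}'\widehat Mx_{i,\rm pre}\Big)^{-1}\sum_{i=1}^Nx_{i,\rm pre}'\widehat My_{i,\rm pre},\qquad \widehat M=M_{\widehat H_{\rm pre}}.$$

It matters that these sums run over all units. Selection can make $\varepsilon_{i,p}$ and $v_{i,p}$ correlated within a cohort, but it does not alter their joint law in the population.

## 4 Asymptotic results

### 4.1 Identification

**Assumption 1.** Units are independent and identically distributed with finite means, $\mathbb Ee_i=0$, $0<\pi_t\le\pi<1$, and $\operatorname{rank}F_{\rm pre}=\operatorname{rank}\bar\Lambda=r$.

**Assumption 2.** There is a contrast $c_0=[-w_0',1]'$ such that $F'c_0=0$ and $S'c_0=0$.

Assumption 2 says that selection is visible before treatment. It holds automatically if $s=0$. If $s=1$, it holds whenever some column of $S_{\rm pre}$ lies outside $\operatorname{col}F_{\rm pre}$, as with a pre-treatment dip that the factors cannot explain. It fails if the shocks are serially independent and units select only on the period-$t$ shock.

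The identified set consists of the parameter values of all DGPs that satisfy Assumptions 1 and 2 and generate the observed law of $(g_i,Z_i)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) The identified set for $\theta$ is*
$$\Theta=\{\mu'c/\pi_t:\ c\text{ is a contrast and }H'c=0\}.$$
*It is unchanged if $r$ and $s$ are known.*

*(b) $\Theta$ is an affine space of dimension $r+s-\operatorname{rank}H$. It is a single point if and only if $\operatorname{col}F\subseteq\operatorname{col}H$. This is impossible if $r+s>m+1$. If $r+s\le m+1$, then for given $F$, $S$ and $\pi$ it holds for Lebesgue-almost every $\bar\Lambda_0$.*

*(c) A linear combination $\ell'\theta$ is point identified if and only if $\mu_{\rm pre}\ell\in\operatorname{col}H_{\rm pre}$.*

*(d) The identified set for $(\theta_{g,t})_{g\le t}$ consists of all collections whose cohort-size-weighted average belongs to $\Theta$.*

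Part (b) is a budget: each factor and each rank of selection costs one average. The condition in part (c) involves only observables. It says that the mean pre-treatment path of the ever-treated lies in the span of the never-treated paths, which is the population version of a flat pre-treatment plot. Part (d) implies that with two or more cohorts treated by $t$, no individual cohort effect is identified, although their average may be.

Some condition like Assumption 2 is needed. Without it, the construction in the proof can move $\theta$ by any vector in the row space of $\bar\Lambda$. Sharpness is relative to a model that restricts only the means of the post-treatment errors. Stronger distributional assumptions could identify more.

### 4.2 Estimation

We now let the DGP depend on $N$, so that treatment may be rare and selection weak. The constant $C$ below does not depend on $N$. Results that hold along all such sequences hold uniformly.

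**Assumption 3.** $T_0>m+1$, $\pi\le1-1/C$, $\pi_t\ge\pi/C$, $\|F\|\le C$ and $\|w_0\|\le C$. For every cohort $g$, including $g=\infty$,
$$\mathbb E(\|\Lambda_i\|^4+\|e_i\|^4+\|\theta_i\|^4\mid g_i=g)\le C,\qquad \operatorname{var}(\operatorname{vec}Z_i\mid g_i=g)\succeq I/C .$$

**Assumption 4.** $HB=F$ for some $k\times r$ matrix $B$ with $\|B\|\le C$.

Assumption 4 is the identification condition of Theorem 1(b), made uniform. It does not require selection to be strong. In the first example of Section 2, it holds for every selection rule under which the $r$-th singular value of $\bar\lambda_0=\mathbb E(\lambda_i\mid d_i=0)$ is bounded away from zero. To see this, let $B$ have a zero first row followed by $\bar\lambda_0^+$. Likewise, rescaling $S$ leaves Assumption 2 intact with the same $w_0$.

For $\sigma\ge0$, define

$$\rho_N(\sigma)=\frac1{\sqrt{N\pi}}+\min\Big\{\sigma,\ \frac1{\pi\sqrt N}\Big\},\qquad \rho_N=\rho_N(\|S\|).$$

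**Theorem 2.** *Suppose that Assumptions 1–3 hold and $N\pi\to\infty$.*

*(a) For a fixed DGP, the distance from $\widehat\theta$ to $\Theta$ is $O_p(N^{-1/2})$.*

*(b) Along any sequence of DGPs that also satisfies Assumption 4, $\widehat\theta-\theta=O_p(\rho_N)$.*

*(c) For a fixed DGP that satisfies Assumption 4 and $r+s=m+1$, let $c_*$ be the probability limit of $\widehat c$ and let $K=H_{\rm pre}^+\mu_{\rm pre}$. Then*
$$\sqrt N(\widehat\theta-\theta)\to_dN\Big(0,\ \pi_t^{-2}\operatorname{var}\Big[Z_i'c_*-d_{i,t}\theta-\frac{1-d_i}{1-\pi}K'Z_i'c_*\Big]\Big).$$

By part (a), C²ED² is root-$N$ consistent for every linear combination of $\theta$ that is identified. The variance in part (c) generally includes a contribution from the never-treated units. BBW's variance estimator uses only the treated units and should therefore not be used here.

For the decomposition, we need the covariate shocks to be exogenous in the population before treatment. They need not be exogenous within cohorts.

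**Assumption 5.** $\|\beta\|\le C$, and $\mathbb E[v_{i,p}(\varepsilon_{i,p'}+(\beta_i-\beta)'v_{i,p'})]=0$ for all $p,p'\le T_0$.

**Corollary 1.** *Suppose that Assumptions 1–5 hold and $N\pi\to\infty$. Then $\widehat\beta-\beta=O_p(N^{-1/2})$, and both $\widehat\tau'\widehat\beta-\tau'\beta$ and $\widehat\eta-\eta$ are $O_p(\rho_N)$.*

The rate cannot be improved, even by a researcher who observes the factors.

**Theorem 3.** *Fix $1\le r\le m$, $T_0>m+1$ and $F$ with $\operatorname{rank}F_{\rm pre}=r$. There is a constant $C$ with the following property. Let $\pi\in(0,1/2]$, $\sigma\in[0,1]$ and $N\ge1/\pi$, and let $\widetilde\Delta$ be any estimator, possibly depending on $(F,\pi,\sigma)$. Then there is a DGP satisfying Assumptions 1–5, with these $F$ and $\pi$, one treated cohort, selection on outcome shocks only and $\|S\|\le\sigma$, under which*
$$\mathbb P\big(|\widetilde\Delta-\Delta|\ge\rho_N(\sigma)/4\big)\ge1/4 .$$
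*The same statement holds for the direct ATT.*

Two infeasible estimators explain the rate. Let $c_F$ be the shortest contrast with $F'c_F=0$. Imputation with the true factors, $\widehat\theta(c_F)$, has noise of order $(N\pi)^{-1/2}$ and bias $(\pi/\pi_t)S'c_F$. The Heckman–Robb estimator with the true factors, which is (4) with $c_F$ in place of $\widehat c$, has no selection bias. However, its noise is of order $1/(\pi\sqrt N)$ even when $S=0$. C²ED² attains the better of the two worst-case rates automatically. For fixed $\sigma>0$, $\rho_N(\sigma)\to0$ if and only if $N\pi/\sqrt N\to\infty$, which is the threshold announced in the introduction.

### 4.3 Inference

The normal limit in Theorem 2(c) requires that no average be left over, which a researcher will rarely know. The following interval avoids this requirement. It combines test inversion (Anderson and Rubin, 1949) with a Bonferroni step (Berger and Boos, 1994). Choose levels $a_1,a_2\in(0,1)$ and a bound $L\le\infty$ on the time weights.

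1. Let $\widehat\Sigma(c)$ be the sample covariance matrix of $Z_i'c$ among the never-treated. Let $\mathcal K$ consist of $\widehat c$ and all contrasts with $\|w\|\le L$ for which $N_0\,c'\widehat H\,\widehat\Sigma(c)^{-1}\widehat H'c$ is at most the $1-a_1$ quantile of $\chi^2_k$.
2. Let $y_i$ be the first column of $Z_i$ and $\widehat\Delta(c)$ the first entry of $\widehat\theta(c)$. Compute
$$\operatorname{se}(c)^2=N_t^{-2}\sum_{i:d_i=1}\big(y_i'c-d_{i,t}\widehat\Delta(c)\big)^2 .$$
3. Let CI be the smallest interval containing $\widehat\Delta(c)\pm\Phi^{-1}(1-a_2/2)\operatorname{se}(c)$ for every $c\in\mathcal K$.

**Theorem 4.** *Suppose that Assumptions 1–3 hold, $N\pi\to\infty$ and $\|w_0\|\le L$. Then $\liminf_N\mathbb P(\Delta\in\mathrm{CI})\ge1-a_1-a_2$. If, in addition, Assumption 4 holds and $L$ is finite and fixed, the length of CI is $O_p(\rho_N)$.*

Coverage requires neither point identification nor knowledge of $r$, $s$ or $\|S\|$. The interval may be conservative, and the guarantee on its length requires a valid finite $L$. The same construction applies to each entry of $\tau$.

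## 5 Numerical illustration

The numbers in this section are population calculations, not simulation results. Let $m=r=1$, $T_0=3$, $t=4$, $f_p=p$ and $\beta_i=0$. The loadings have mean one, and the loadings, $v_i$ and $\varepsilon_i$ are mutually independent. The outcome shock is a stationary Gaussian AR(1) process with unit variance and coefficient $\varrho$. A unit is treated in period 4 if $\varepsilon_{i,3}<0$.

Here $\pi=1/2$. The second column of $S$ is zero, and the first is $-b[\varrho^2,\varrho,1,\varrho]'$, where $b=\mathbb E|\varepsilon_{i,3}|\approx0.80$. Assumptions 2 and 4 hold with $s=1$. The asymptotic biases for $\Delta$ are as follows.

| Estimator | Bias | $\varrho=0$ | $\varrho=1/2$ |
|---|---|---|---|
| Difference-in-differences against period 3 | $2b(1-\varrho)$ | 1.60 | 0.80 |
| Imputation with the true factor | $b(2\varrho^2-3\varrho+6)/7$ | 0.68 | 0.57 |
| Imputation with the covariate average only | $b(2\varrho^2-3\varrho+6)/7$ | 0.68 | 0.57 |
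| C²ED² | 0 | 0 | 0 |

When $\varrho=0$, the C²ED² weights converge to $[4/5,8/5,0]'$. The estimator finds the period of the dip and discards it. When $\varrho=1/2$, the dip contaminates every period, so no period can simply be dropped. The weights then converge to $[2,4,-2]'$, which reproduces both the factor and the mean reversion. Removing the outcome average, which looks redundant when one counts factors, brings the bias back.

## 6 Conclusion

C²ED² was designed for selection on loadings, but with spare averages it also handles selection on shocks. One spare average generically suffices for any rule based on the path of outcome shocks, provided that the selection is visible before treatment. The estimator then recovers the total, direct and indirect ATTs, and it attains the best possible rate for the total and direct ones.

The protection has limits. It relies on shocks averaging to zero in the sampled population, it weakens when treatment is rare, and it covers calendar-time averages rather than individual cohorts. Selection on several variables with different dynamics can also exhaust the spare averages. Theorem 1 shows that in this last case no other estimator can recover all of $\theta$ without further assumptions.

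## Appendix: Proofs

### Proof of Proposition 1

For any rule, $M_FS=\mathbb E[\phi(\omega_i)U_i]/\mathbb E\phi(\omega_i)$, which belongs to $\mathcal L$.

Conversely, the matrices $\mathbb E[\chi(\omega_i)U_i]$, with $\chi$ bounded and measurable, form a subspace of $\mathcal L$. If $A\in\mathcal L$ is orthogonal to this subspace, then $\operatorname{tr}(A'U_i)=0$ almost surely. Hence $A\perp\mathcal L$ and $A=0$, so the subspace is all of $\mathcal L$. Take $\phi=1/2+\epsilon\chi$ with $\epsilon>0$ small. Because $\mathbb EU_i=0$, the resulting $M_FS$ is a positive multiple of $\mathbb E[\chi(\omega_i)U_i]$. This proves the first claim.

Clearly (i) and (ii) each imply that all ranks in $\mathcal L$ are at most one. Suppose conversely that all ranks are at most one and that (ii) fails. Then $\mathcal L$ contains non-zero matrices $h_1\gamma_1'$ and $h_2\gamma_2'$ with $h_1$ and $h_2$ linearly independent. Their sum has rank two unless $\gamma_1$ and $\gamma_2$ are parallel, so they are parallel. For any other non-zero $h\gamma'\in\mathcal L$, the vector $h$ is linearly independent of $h_1$ or of $h_2$. The same argument shows that $\gamma$ is parallel to $\gamma_1$, which is (i). ∎

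### Proof of Theorem 1

*Parts (a) and (d).* By (2) and Assumption 2, $H'c_0=0$ and $\mu'c_0=\pi_t\theta$. Hence $\theta\in\Theta$. Since $\Theta$ depends only on the observed law, it contains the value of $\theta$ in every observationally equivalent DGP.

Conversely, let $c$ be a contrast with $H'c=0$, and let $(\vartheta_g)_{g\le t}$ have size-weighted average $\mu'c/\pi_t$. Put $a=-F'c$. Put $b_i=\theta_{g_i,t}-\vartheta_{g_i}$ if $g_i\le t$, and $b_i=0$ otherwise. By (2),

$$\mathbb Eb_i=\pi_t\theta-\mu'c=\bar\Lambda'a .$$

Keep $g_i$ and $\Lambda_i$, and define

$$F^*=F+\iota a',\qquad e_i^*=e_i-\iota a'\Lambda_i+\iota b_i',\qquad \theta_i^*=\theta_i-b_i .$$

The errors $e_i^*$ determine corresponding structural errors $\varepsilon^*_{i,p}$ and $v^*_{i,p}$. By (1), $Z_i$ is unchanged. Moreover, $\mathbb Ee_i^*=0$ and $F_{\rm pre}^*=F_{\rm pre}$, so Assumption 1 holds. It follows that $H=F^*\bar\Lambda_0-\kappa S^*$.

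Now $F^{*\prime}c=F'c+a=0$ and $H'c=0$, and therefore $S^{*\prime}c=0$. Thus Assumption 2 holds, and the new cohort effects are the $\vartheta_g$.

Under Assumption 2, the last row of $[F,S]$ is a linear combination of the other rows. Hence $r+s=\operatorname{rank}[F_{\rm pre},S_{\rm pre}]$, which the construction does not change. Only period $t$ was altered, so data from other periods cannot distinguish the two DGPs either.

*Parts (b) and (c).* The contrasts with $H'c=0$ are the vectors $c_0+[u',0]'$ with $H_{\rm pre}'u=0$. Hence

$$\Theta=\theta+\pi_t^{-1}\{\mu_{\rm pre}'u:\ H_{\rm pre}'u=0\}.$$

This gives (c). It also shows that

$$\dim\Theta=\operatorname{rank}[H_{\rm pre},\mu_{\rm pre}]-\operatorname{rank}H_{\rm pre}.$$

We have $\mu_{\rm pre}=F_{\rm pre}\bar\Lambda$, where $\bar\Lambda$ has full row rank, and $\kappa>0$. Therefore $\operatorname{col}[H_{\rm pre},\mu_{\rm pre}]=\operatorname{col}[F_{\rm pre},S_{\rm pre}]$, which has dimension $r+s$. Also, $H'c_0=0$ implies $\operatorname{rank}H_{\rm pre}=\operatorname{rank}H$. This proves the dimension formula.

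Since $\operatorname{rank}[F,H]=r+s$, the dimension is zero exactly when $\operatorname{col}F\subseteq\operatorname{col}H$. This requires $r+s\le k$, because $H$ has $k$ columns.

Finally, write $H=F(\bar\Lambda_0-\kappa F^+S)-\kappa M_FS$. The two terms have orthogonal column spaces. Hence $H$ has the same null space as the matrix obtained by stacking $\bar\Lambda_0-\kappa F^+S$ on $M_FS$. The lower block has rank $s$ and the upper block has $r$ free rows. The rank is therefore $\min\{k,r+s\}$ for almost every $\bar\Lambda_0$. ∎

### Two lemmas

Let $V=\widehat H-H$. Under Assumptions 1 and 3 with $N\pi\to\infty$, the ratios $N_0/(N(1-\pi))$, $N_1/(N\pi)$ and $N_t/(N\pi_t)$ converge in probability to one. Given the group indicators, units within each group are independent and identically distributed with bounded fourth moments. In particular, $V=O_p(N^{-1/2})$. We write $\sigma_{\min}$ for the $k$-th singular value.

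**Lemma A.1.** *Under Assumptions 1–3 with $N\pi\to\infty$, $\widehat H_{\rm pre}$ has full column rank with probability approaching one, and $\|\widehat c\|=O_p(1)$.*

*Proof.* We first show that

$$1/\sigma_{\min}(\sqrt N\widehat H_{\rm pre})=O_p(1),\tag{A.1}$$

whatever the singular values of $H_{\rm pre}$ may be. It suffices to show that every subsequence has a further subsequence along which (A.1) holds.

Take a singular value decomposition $\sqrt NH_{\rm pre}=Q_ND_NR_N'$, with $Q_N$ and $R_N$ square and orthogonal, and with singular values $\delta_{j,N}$. Let $J_N=\operatorname{diag}(1/\max\{1,\delta_{j,N}\})$. Pass to a subsequence along which $Q_N$, $R_N$, $J_N$, $D_NJ_N$, $\pi$ and $\operatorname{var}(\operatorname{vec}Z_i\mid d_i=0)$ all converge. By the Lyapunov central limit theorem, $\sqrt NV_{\rm pre}$ then has a Gaussian limit with non-singular covariance matrix. Hence

$$X_N:=Q_N'\sqrt N\widehat H_{\rm pre}R_NJ_N=D_NJ_N+Q_N'\sqrt NV_{\rm pre}R_NJ_N\to_dX .$$

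The columns of $X$ for which $\delta_{j,N}\to\infty$ are distinct unit vectors. The remaining columns have a joint density. Since $T_0\ge k$, $X$ has full column rank almost surely, and so $1/\sigma_{\min}(X_N)=O_p(1)$. The diagonal entries of $J_N$ lie in $(0,1]$, so $\sigma_{\min}(X_N)\le\sigma_{\min}(\sqrt N\widehat H_{\rm pre})$. This proves (A.1).

Next, $H'c_0=0$ gives $\widehat f_t=\widehat H_{\rm pre}'w_0+V'c_0$. Thus

$$\widehat w=(I-\widehat M)w_0+(\widehat H_{\rm pre}^+)'V'c_0,$$

and

$$\|\widehat w\|\le\|w_0\|+\frac{\|\sqrt NV'c_0\|}{\sigma_{\min}(\sqrt N\widehat H_{\rm pre})}=O_p(1).\qquad∎$$

**Lemma A.2.** *Suppose that Assumptions 1–4 hold and $N\pi\to\infty$. Let $\mathcal C$ be a random set of contrasts such that $\sup_{\mathcal C}\|c\|=O_p(1)$ and $\sup_{\mathcal C}\|\widehat H'c\|=O_p(N^{-1/2})$. Then $\sup_{\mathcal C}\|\widehat\theta(c)-\theta\|=O_p(\rho_N)$.*

*Proof.* All bounds below are uniform over $\mathcal C$. First, $H'c=\widehat H'c-V'c=O_p(N^{-1/2})$. By Assumption 4, $F'c=B'H'c=O_p(N^{-1/2})$. By (2),

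$$\kappa S'c=\bar\Lambda_0'F'c-H'c=O_p(N^{-1/2}).$$

Since $\kappa\ge\pi$ and $\|S'c\|\le\|S\|\|c\|$, we obtain

$$S'c=O_p\big(\min\{\|S\|,1/(\pi\sqrt N)\}\big).$$

Let $\bar\theta$ be the average of $\theta_i$ over units with $d_{i,t}=1$. Write the average of $F\Lambda_i+e_i$ over units with $d_i=1$ as $F\bar\Lambda_1+S+W$. Both $\bar\theta-\theta$ and $W$ are $O_p((N\pi)^{-1/2})$. By (1) and (3),

$$\widehat\theta(c)-\theta=\bar\theta-\theta+\frac{N_1}{N_t}\big(\bar\Lambda_1'F'c+S'c+W'c\big).$$

Since $N_1/N_t=O_p(1)$, the result follows. ∎

### Proof of Theorem 2

*Part (a).* By Lemma A.1,

$$H_{\rm pre}'(w_0-\widehat w)=H'\widehat c=-V'\widehat c=O_p(N^{-1/2}).$$

Put $\widetilde w=\widehat w+(H_{\rm pre}')^+H_{\rm pre}'(w_0-\widehat w)$. The associated contrast satisfies $H'\widetilde c=0$. As the DGP is fixed, $\widetilde c-\widehat c=O_p(N^{-1/2})$. By (4), $\widehat\theta$ is within $O_p(N^{-1/2})$ of $\mu'\widetilde c/\pi_t$, which belongs to $\Theta$.

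*Part (b).* Apply Lemma A.2 to $\mathcal C=\{\widehat c\}$, using Lemma A.1 and $\widehat H'\widehat c=0$.

*Part (c).* By Theorem 1(b) and its proof, $H_{\rm pre}$ has rank $k$. Hence $\widehat c\to_pc_*$, where $H'c_*=0$. Assumption 4 gives $F\bar\Lambda=HB\bar\Lambda$, and the pre-treatment rows of this identity show that $B\bar\Lambda=K$. The matrix $Z_i-d_{i,t}\iota\theta'$ therefore has mean $HK$. Using (4) and $H'\widehat c=-V'\widehat c$,

$$\frac{N_t}N(\widehat\theta-\theta)=\Big[\frac1N\sum_{i=1}^N(Z_i-d_{i,t}\iota\theta'-HK)-VK\Big]'\widehat c .$$

The term in brackets is $O_p(N^{-1/2})$, so replacing $\widehat c$ by $c_*$ causes an error of $o_p(N^{-1/2})$. Now use $H'c_*=0$ and $V'c_*=N_0^{-1}\sum_{i}(1-d_i)Z_i'c_*$. The central limit theorem and Slutsky's lemma give the result. ∎

### Proof of Corollary 1

All matrices in this proof are restricted to the pre-treatment periods. Let $b=[1,-\beta']'$ and $A=N^{-1}\sum_ix_i'\widehat Mx_i$. Then

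$$\widehat\beta-\beta=A^{-1}\frac1N\sum_ix_i'\widehat MZ_ib .$$

Because $T_0>k$, the range of $\widehat M$ contains a unit vector $u$. For any unit vector $a$,

$$a'Aa\ge\frac1N\sum_i(u'x_ia)^2\ge\lambda_{\min}\Big(\frac1N\sum_i\operatorname{vec}x_i\,(\operatorname{vec}x_i)'\Big)\ge\frac1C-o_p(1).$$

Hence $A^{-1}=O_p(1)$.

By Assumption 4, $\widehat MF=\widehat MHB=-\widehat MVB=O_p(N^{-1/2})$. Decompose

$$x_i'\widehat MZ_ib=\lambda_i'F'\widehat MZ_ib+v_i'\widehat MF\Lambda_ib+v_i'\widehat Me_ib .$$

The averages of the first two terms are $O_p(N^{-1/2})$. The average of the third is a linear combination of the sample means of $v_{i,p}e_{i,p'}'b$, with coefficients that are entries of $\widehat M$ and so at most one in absolute value. Since $e_{i,p'}'b=\varepsilon_{i,p'}+(\beta_i-\beta)'v_{i,p'}$, these sample means have expectation zero by Assumption 5 and variance $O(1/N)$.

Thus $\widehat\beta-\beta=O_p(N^{-1/2})$. The other claims follow from Theorem 2(b), because $N^{-1/2}\le\rho_N$ and both $\beta$ and $\tau$ are bounded. ∎

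### Proof of Theorem 3

Choose a unit vector $u\in\mathbb R^{T_0}$ with $F_{\rm pre}'u=0$. For $0\le h\le\sigma/2$, let $\zeta_h=[(\sigma/2)u',h]'$. Consider the following DGP.

- Treatment starts in period $t$, and $d_i$ is Bernoulli with mean $\pi$.
- $\beta_i=0$, $\alpha_i=0$, $\lambda_i=[I_r,0]$ and $\theta_i=[\Delta,0']'$.
- The entries of $v_i$ are independent standard normal and independent of $(d_i,\varepsilon_i)$.
- $\varepsilon_i\sim N(\zeta_h,I)$ given $d_i=1$, and $\varepsilon_i\sim N(-\kappa\zeta_h,I)$ given $d_i=0$.

Then $\mathbb Ee_i=0$, $S=[\zeta_h,0]$ and $\|S\|\le\sigma$. Assumption 2 holds with

$$w_0=(F_{\rm pre}^+)'f_t+(2h/\sigma)u,$$

where the last term is read as zero if $\sigma=0$. This vector is bounded. Assumption 4 holds because $F$ is a submatrix of $H$. The remaining assumptions hold for $|\Delta|\le1$, with $C$ depending only on $F$ and $m$.

Let $h_1=\tfrac12(N\pi)^{-1/2}$ and $h_2=\tfrac12\min\{\sigma,1/(\pi\sqrt N)\}$. Compare $(h,\Delta)=(0,0)$ with $(h,\Delta)=(h_2,-h_1-h_2)$. The two values of $\Delta$ differ by $\rho_N(\sigma)/2\le1$. The observed laws differ only in the mean of $y_{i,t}$, by $h_1$ among the treated and by $\kappa h_2$ among the never-treated. The Kullback–Leibler divergence between the two samples is therefore

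$$\frac{N\pi h_1^2}2+\frac{N(1-\pi)\kappa^2h_2^2}2\le\frac18+\frac1{8(1-\pi)}<\frac12 .$$

By Pinsker's inequality, their total variation distance is less than $1/2$. The events $\{|\widetilde\Delta-\Delta|<\rho_N(\sigma)/4\}$ for the two values of $\Delta$ are disjoint. Hence the two error probabilities sum to at least $1/2$, and one of them is at least $1/4$. In both DGPs, $\eta=\Delta$. ∎

### Proof of Theorem 4

*Coverage.* Among the never-treated, $Z_i'c_0$ has mean $H'c_0=0$ and bounded fourth moments. Its covariance matrix is at least $I/C$, because $\|c_0\|\ge1$. By the Lyapunov central limit theorem and the law of large numbers, the statistic in step 1, evaluated at $c_0$, converges in distribution to $\chi_k^2$. Thus $\liminf_N\mathbb P(c_0\in\mathcal K)\ge1-a_1$.

Let $\xi_i=y_i'c_0-d_{i,t}\Delta$. By Assumption 2 and the definition of $\Delta$, $\mathbb E(\xi_i\mid d_i=1)=0$. Given $d_i=1$, the fourth moment of $\xi_i$ is bounded. Its variance is at least the average within-cohort variance, which is at least $1/C$. Moreover,

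$$\widehat\Delta(c_0)-\Delta=\frac1{N_t}\sum_{i:d_i=1}\xi_i,\qquad \operatorname{se}(c_0)^2=\frac1{N_t^2}\sum_{i:d_i=1}\big[\xi_i-d_{i,t}(\widehat\Delta(c_0)-\Delta)\big]^2 .$$

Hence $(\widehat\Delta(c_0)-\Delta)/\operatorname{se}(c_0)\to_dN(0,1)$. The union bound gives the coverage claim.

*Length.* By Lemma A.1 and the finiteness of $L$, $\sup_{\mathcal K}\|c\|=O_p(1)$. Hence $\sup_{\mathcal K}\|\widehat\Sigma(c)\|=O_p(1)$, and the definition of $\mathcal K$ gives $\sup_{\mathcal K}\|\widehat H'c\|=O_p(N^{-1/2})$. By Lemma A.2,

$$\sup_{\mathcal K}|\widehat\Delta(c)-\Delta|=O_p(\rho_N).$$

Since $\|S\|$ is bounded, so is $\rho_N$. Therefore, uniformly over $\mathcal K$,

$$\operatorname{se}(c)^2\le\frac{2\|c\|^2}{N_t^2}\sum_{i:d_i=1}\|y_i\|^2+\frac{2\widehat\Delta(c)^2}{N_t}=O_p\Big(\frac1{N\pi}\Big).$$

Every point of CI thus lies within $O_p(\rho_N)$ of $\Delta$. ∎
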